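# Optimal Berry–Esseen Rates for Matched Randomization Tests under Infinite-Range Network Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Lee (2026) prove that a weighted Mann–Whitney statistic computed from $S$ matched sets on a network is asymptotically normal, provided that treatment assignments are exactly independent beyond a fixed distance. We allow dependence at every distance and determine the worst-case error of the normal approximation. Exact independence is replaced by two conditions. The maximal correlation at one fixed distance is below one, and the part of a set's statistic that is predictable from outside a neighborhood of size $\Delta$ has $L^q$ norm $O(\Delta^{-a})$. For every $a>1/2$ and $1<q\le2$ we prove a Berry–Esseen bound and a lower bound of the same order. For $q=2$ the optimal rate is $S^{-(a-1/2)}$ when $a<3/4$, $S^{-1/4}\log S$ when $a=3/4$, and $S^{-(2a-1)/(4a-1)}$ when $a>3/4$. For strong mixing coefficients the optimal exponent is $(2a-1)/(4a)$. Neighborhoods may grow exponentially, and no stationarity or model for the assignments is required.

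## 1 Introduction

### 1.1 Long-range dependence across matched sets

A randomization test after matching adds up evidence from many small comparisons. When the units belong to one network, these comparisons are dependent. Dong and Lee (2026) address this with a design that separates the units within each matched set, and with a central limit theorem for the resulting statistic (their Theorem 1). That theorem assumes that groups of units more than $d_0$ steps apart have independent treatments.

Common models violate this assumption. In a network autoregression, for example, influence weakens along a path but does not stop. For such models one needs to know how far a normal $p$-value can be from the true one.

### 1.2 Challenges of normal approximation on networks

A neighborhood in a social network can grow exponentially with its radius. Exponential decay in distance is then only polynomial decay in the number of units involved. Blocking arguments are unavailable, because most of a block may lie on its boundary. Truncating the dependence at a single radius is possible, but it charges everything beyond that radius to the error. Much of that dependence only changes the variance, and a sharp bound must separate this part from the part that changes the shape of the distribution.

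### 1.3 Our contribution

First, we prove a Berry–Esseen bound under hypotheses strictly weaker than those of Dong and Lee's theorem (Theorem 1). Second, we show that its order, including a logarithm in the boundary case, cannot be improved (Theorem 2). Third, we bound the excess Type I error of Dong and Lee's design-based test under infinite-range dependence (Corollary 2).

Section 2 reviews earlier work and gives the assumptions. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Supplementary Materials.

## 2 Background and problem set-up

### 2.1 Literature review

Dong and Lee derive their theorem from a criterion of Chandrasekhar et al. (2023). Under finite-range dependence, rates follow from Berry–Esseen bounds for dependency graphs (Chen and Shao, 2004; Janisch and Lehéricy, 2024; Cai, Shao and Zhang, 2026; Janisch, 2026). These bounds require exact independence between nonadjacent groups.

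Infinite-range dependence is well studied on Euclidean lattices (Bolthausen, 1982; Dedecker, 1998; Liu and Austern, 2022). Peligrad (1996) and Bradley and Tone (2017) combine strong mixing with a maximal correlation below one, and our Condition 1 is taken from that literature. Our Condition 2 is a mixingale condition in the spirit of McLeish (1975). Kuersteiner (2019) develops mixingale limit theory for networks.

The closest result for general networks is the central limit theorem of Kojevnikov, Marmer and Song (2021). For exponentially growing neighborhoods, their Condition NF requires the dependence coefficients to decay with an exponent greater than $3$ relative to the growth rate. Our bounds apply to every exponent above $1/2$. The two sets of hypotheses are not nested: they allow unbounded variables and $\psi$-dependence, and do not assume Condition 1. We know of no earlier matching upper and lower bounds on the approximation error for mixing variables on general networks.

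Our proofs use several existing ideas. The differential equation for the characteristic function is due to Tikhomirov (1980). Random splitting under a maximal correlation bound comes from Bradley (1992) and Bryc and Smoleński (1993). Moment bounds in terms of expected derivatives appear in Adamczak and Wolff (2015). The main new steps are a bound of that kind under Condition 1 (Lemma S1) and a separate differential equation for each dependence scale (Lemma S4).

### 2.2 Notation and the test statistic

A matched design $\mathcal M$ partitions $n$ units into sets $s\in V=\{1,\dots,S\}$ of sizes $n_s$, where $S\ge2$. Let $\mathbf Z_s$ be the treatment vector of set $s$, and write $\mathbf Z_A=(\mathbf Z_s)_{s\in A}$. Under the sharp null hypothesis the outcomes $Y_{si}$ are fixed. All probabilities refer to the law of the treatments given $\mathcal M$, which is the law used in Dong and Lee's proof. The statistic is
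$$T=\sum_{s=1}^S w_sU_s,\qquad w_s=\frac1{n_s+1},\qquad U_s=\sum_{i,j}Z_{si}(1-Z_{sj})\mathbf 1\{Y_{si}>Y_{sj}\}.$$
Let $\mu_T$ and $\sigma_T^2$ be its mean and variance. We study
$$\mathcal D=\sup_x\big|\Pr\{(T-\mu_T)/\sigma_T\le x\}-\Phi(x)\big|.$$

Let $h_{s,l}$ be the least network distance between a unit of set $s$ and a unit of set $l$. Disconnected units are given distance $n$. Put
$$\mathcal I_d(s)=\{l:h_{s,l}\le d\},\qquad \Delta(d)=\max_s|\mathcal I_d(s)|.$$
Call $A,B\subseteq V$ *$d$-separated* if $h_{s,l}>d$ for all $s\in A$ and $l\in B$. With suprema over all such pairs, define
$$\rho(d)=\sup\big|\operatorname{Corr}\{f(\mathbf Z_A),g(\mathbf Z_B)\}\big|,\qquad \alpha(d)=\sup\big|\operatorname{Cov}(\mathbf 1\{\mathbf Z_A\in E\},\mathbf 1\{\mathbf Z_B\in F\})\big|.$$
Our decay condition uses a weaker coefficient, which involves one matched set at a time:
$$\theta_q(d)=\max_s\big\|\mathbb E[U_s\mid \mathbf Z_{V\setminus\mathcal I_d(s)}]-\mathbb EU_s\big\|_q .$$

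### 2.3 Assumptions

**Condition 1 (Imperfect correlation at one distance).** For some $d_0\ge0$, we have $\rho(d_0)\le\rho_0<1$ and $\Delta(d_0)\le\bar\Delta$.

**Condition 2 (Decay of predictability).** For all $d\ge0$, we have $\theta_q(d)\le K\Delta(d+1)^{-a}$.

**Condition 3 (Bounded sets and non-degenerate variance).** We have $\max_sn_s\le n_{\max}$ and $\sigma_T^2\ge c_\sigma S$ with $c_\sigma>0$.

Dong and Lee assume Condition 3, a bound on $\Delta(d_0)$, and $\rho(d_0)=0$. Then $\theta_q(d)=0$ for $d\ge d_0$, so Conditions 1 and 2 hold for every $a$ and $q$.

Condition 1 cannot simply be omitted. Take matched pairs, group them into isolated couples of adjacent pairs, and set $2U_{2s}-1=\eta(2U_{2s-1}-1)$, where $\eta$ and the $2U_{2s-1}-1$ are independent fair signs. Conditions 2 and 3 hold, but $T=\mu_T$ with probability at least $1/2$.

For an example with infinite range, use Dong and Lee's latent Gaussian assignment model with covariance $(\mathbf I-\gamma\mathbf A)^{-2}$. Here $\mathbf A$ is an adjacency matrix of maximum degree $k\ge2$, the set sizes are bounded, and $|\gamma|k^{1+a}<1$. The maximal correlation of two jointly Gaussian vectors is their largest linear correlation (Kolmogorov and Rozanov, 1960). The covariance has eigenvalues bounded away from zero and infinity, which gives Condition 1 with $d_0=0$. Its power series gives $\rho(d)\le C(d+1)(|\gamma|k)^d$, and hence Condition 2 with $q=2$.

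## 3 Randomization-based inference under infinite-range dependence

### 3.1 Accuracy of the normal approximation

For $a>1/2$ and $1\le q\le2$, let $\nu=2a-1+1/q$ and
$$r_S=\begin{cases}S^{-(a-1/2)},&\nu<1,\\ S^{-(a-1/2)}\log S,&\nu=1,\\ S^{-(a-1/2)/\nu},&\nu>1.\end{cases}$$

**Theorem 1 (Berry–Esseen bound).** *Suppose Conditions 1–3 hold with $a>1/2$ and $1<q\le2$. Then*
$$\mathcal D\le C\,r_S,$$
*where $C$ depends only on $a,q,K,\rho_0,\bar\Delta,n_{\max}$ and $c_\sigma$.*

Since $r_S\to0$, this contains Theorem 1 of Dong and Lee. For the two standard mixing coefficients it reads as follows.

**Corollary 1.** *Suppose Conditions 1 and 3 hold, and let $a>1/2$.*

*(i) If $\rho(d)\le K\Delta(d+1)^{-a}$ for all $d$, then $\mathcal D$ is $O(S^{-(a-1/2)})$ for $a<3/4$, $O(S^{-1/4}\log S)$ for $a=3/4$, and $O(S^{-(2a-1)/(4a-1)})$ for $a>3/4$.*

*(ii) If $\alpha(d)\le K\Delta(d+1)^{-a}$ for all $d$, or if Condition 2 holds with $q=1$, then $\mathcal D=O(S^{-(2a-1)/(4a)+\epsilon})$ for every $\epsilon>0$.*

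### 3.2 Optimality of the rates

**Theorem 2 (Matching lower bound).** *Let $a>1/2$ and $1\le q\le2$. For infinitely many $S$ there are a matched-pair design on a $6$-regular network and an assignment law with the following properties, where no constant depends on $S$.*

*(i) The two units of each pair lie in different components, each $\mathbf Z_s$ is uniform, and the $U_s$ are pairwise independent.*

*(ii) Conditions 1–3 hold, and $\alpha(d)\le K\Delta(d+1)^{-a}$ for all $d$. If $q=2$, the same bound holds for $\rho(d)$.*

*(iii) $\mathcal D\ge c\,r_S$ for some $c>0$.*

Thus Theorem 1 and Corollary 1(i) are optimal up to a constant, and the exponent in Corollary 1(ii) is optimal. In particular, no finite $a$ guarantees the classical rate $S^{-1/2}$.

The construction explains the two regimes. When $\nu<1$, the worst error comes from a small distortion spread over the whole distribution of $T$. When $\nu>1$, it comes from a large distortion confined to a narrow window. When $\nu=1$, all intermediate widths contribute equally.

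### 3.3 Type I error of the design-based test

Suppose each $\mathbf Z_s$ is uniform given its number of treated units, and there are no ties within sets. Then $\mu_T$ is known from the design, and Theorem 2 of Dong and Lee gives computable Fréchet–Hoeffding bounds $\operatorname{Cov}(U_s,U_l)\le M_{sl}$. For a radius $\kappa$, their test uses
$$\mathbb V_M=\sum_sw_s^2\operatorname{Var}(U_s)+\sum_s\sum_{l\in\mathcal I_\kappa(s)\setminus\{s\}}w_sw_lM_{sl}.$$

**Corollary 2.** *In this setting, under the hypotheses of Theorem 1, for every integer $\kappa\ge0$ and every level $\alpha_0\in(0,1)$,*
$$\Pr\big(|T-\mu_T|>z_{1-\alpha_0/2}\mathbb V_M^{1/2}\big)\le\alpha_0+Cr_S+C\Delta(\kappa+1)^{1/2-a}.$$

The last term accounts for the covariances that $\mathbb V_M$ ignores. The radius $\kappa$ need not be the one used for matching.

## 4 Discussion

The normal approximation for matched network data does not need a distance beyond which treatments are independent. Under Conditions 1 and 3, its worst-case accuracy is determined by how well one matched set can be predicted from distant ones.

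The results have several limitations. The constants are not explicit, and they grow quickly with $\bar\Delta$. For $q=1$ we identify the exponent but leave a factor $S^{\epsilon}$. Under exact finite-range dependence Theorem 1 gives $S^{-1/2+\epsilon}$, whereas the dependency graph bounds give $S^{-1/2}$. Finally, our conditions concern the assignment law given the design. Deriving them from a model for treatments before matching is a separate problem.

---

# Supplementary Materials

## S1 Proofs of the upper bounds

### S1.1 Conventions

We assume the hypotheses of Theorem 1. Constants $C$, $c$ and those in $O(\cdot)$ depend only on the parameters listed there. Let $p=q/(q-1)\in[2,\infty)$. Matched sets are indexed by $u,v,l$. Put
$$\xi_u=w_u(U_u-\mathbb EU_u)/\sigma_T,\qquad W_A=\sum_{u\in A}\xi_u,\qquad W=W_V.$$
Each $\xi_u$ takes at most $n_{\max}^2$ values. Also $|\xi_u|\le b$, where $b=n_{\max}(c_\sigma S)^{-1/2}$, so $Sb^2$ is a constant.

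For $j\ge0$ let $N_j(u)=\mathcal I_d(u)$, where $d\le n$ is the largest integer with $\Delta(d)\le4^j$. Let $N_{-1}(u)=\varnothing$. These neighborhoods are nested and symmetric, satisfy $|N_j(u)|\le4^j$, and equal $V$ once $4^j\ge S$. Write
$$\delta_j=2^jb,\qquad \varepsilon_j=2^{-(2a-1)j}=(b/\delta_j)^{2a-1}.$$

Say that a random variable *avoids* $A$ if it is a function of $\mathbf Z_{V\setminus A}$. If $4^j<S$, the radius $d$ defining $N_j$ has $\Delta(d+1)>4^j$. Condition 2 and Hölder's inequality therefore give, for all $j\ge-1$,
$$|\mathbb E\xi_uG|\le Cb4^{-aj}\|G\|_p=Cb^2\frac{\varepsilon_j}{\delta_j}\|G\|_p\qquad\text{if $G$ avoids $N_j(u)$.}\tag{S1}$$
If $G_k$ avoids $N_k(u)$ for each $k\ge j$, then $G_k$ is eventually deterministic. Telescoping gives
$$|\mathbb E\xi_uG_j|\le Cb\sum_{k>j}4^{-ak}\|G_{k-1}-G_k\|_p.\tag{S2}$$

### S1.2 A moment inequality

For smooth $F:\mathbb R^V\to\mathbb C$ and $J\subseteq V$, let $\partial_J=\prod_{u\in J}\partial_u$ and
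$$m_J(F)=\sup_{x\in[-b,b]^J}\big|\mathbb E\,\partial_JF(x,\xi_{V\setminus J})\big|.$$

**Lemma S1.** *For each $r\ge2$ there is a constant $K_r$ such that*
$$\|F(\xi)-\mathbb EF(\xi)\|_r^2\le\sum_{J\ne\varnothing}|J|!\,(K_rb^2)^{|J|}\,m_J(F)^2 .$$

*Proof.* Constants in this proof may depend on $r$.

**Step 1: Separated sets.** Let $A,B$ be $d_0$-separated. Let $F_1$ be a function of $\mathbf Z_A$ and $F_2$ a function of $\mathbf Z_B$. We claim that
$$\|F_1-\mathbb EF_1\|_r\le C\|F_1-F_2\|_r.\tag{S3}$$
Let $P=\mathbb E_A\mathbb E_B$ be the product of the two conditional expectations. The operator $P^k-\mathbb E$ has norm at most $\rho_0^k$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem its norm on $L^r$ is at most $1/2$ for some $k=k(r,\rho_0)$.

Since $F_1-PF_1=\mathbb E_A(I-\mathbb E_B)(F_1-F_2)$ and $P$ is a contraction, $\|F_1-P^kF_1\|_r\le2k\|F_1-F_2\|_r$. Together with $\|P^kF_1-\mathbb EF_1\|_r\le\frac12\|F_1-\mathbb EF_1\|_r$, this proves (S3).

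**Step 2: Two separated random samples.** Toss an independent fair coin for each ordered pair $(u,v)$ with $h_{u,v}\le d_0$, including $u=v$. Put $u$ in $A$ if all coins $(u,\cdot)$ show heads. Put $v$ in $B$ if all coins $(\cdot,v)$ show tails. Then $A$ and $B$ are $d_0$-separated.

The variables $z_u=2^{|\mathcal I_{d_0}(u)|}\mathbf 1\{u\in A\}$ are independent, have mean one, and lie in $[0,2^{\bar\Delta}]$. The vector $z'$ defined in the same way from $B$ has the same law.

Let $T_u$ be the operator that sets the $u$th argument of a function to zero, and let $D_J=\prod_{u\in J}(I-T_u)$. Define
$$F_z=\prod_u\{z_uI+(1-z_u)T_u\}F=F+\sum_{J\ne\varnothing}D_JF\prod_{u\in J}(z_u-1).$$
For fixed coins, $F_z(\xi)$ is a function of $\mathbf Z_A$ and $F_{z'}(\xi)$ is a function of $\mathbf Z_B$. By (S3),
$$\|F-\mathbb EF\|_r\le C(\|F-F_z\|_r+\|F-F_{z'}\|_r).$$

Bonami's (1970) inequality states that $\|\sum_Jc_J\prod_{u\in J}\zeta_u\|_r^2\le\sum_J(r-1)^{|J|}|c_J|^2$ for independent fair signs $\zeta_u$. By convexity in each coordinate, it also holds for independent centered $\zeta_u\in[-1,1]$. Raise the last display to the power $r$, average over the coins, and apply this inequality for fixed $\xi$. Minkowski's inequality in $L^{r/2}$ then gives, with $\gamma=(r-1)4^{\bar\Delta}$,
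$$\|F-\mathbb EF\|_r^2\le C\sum_{J\ne\varnothing}\gamma^{|J|}\sum_x\|D_JF(x,\xi_{V\setminus J})\|_r^2,\tag{S4}$$
where $x$ runs over the product of the ranges of the $\xi_u$, $u\in J$.

**Step 3: Iteration.** Put
$$a_k=k!\sum_{|J|=k}\sum_x\|D_JF(x,\xi_{V\setminus J})\|_r^2,\qquad e_k=k!\sum_{|J|=k}\sum_x|\mathbb ED_JF(x,\xi_{V\setminus J})|^2.$$
Applying (S4) to $F$ and to each function $D_JF(x,\cdot)$ gives
$$\|F-\mathbb EF\|_r^2\le C\sum_{j\ge1}\frac{\gamma^j}{j!}a_j,\qquad a_k\le2e_k+C\sum_{j\ge1}\frac{\gamma^j}{j!}a_{k+j}.$$
Choose $K'$ with $C(e^{\gamma/K'}-1)\le1/4$. The finite sum $\Sigma=\sum_{k\ge1}K'^ka_k$ satisfies $\Sigma\le2\sum_{k\ge1}K'^ke_k+\Sigma/4$. Hence
$$\|F-\mathbb EF\|_r^2\le\Sigma/4\le\sum_{k\ge1}K'^ke_k.$$
Finally, $D_JF$ is an integral of $\partial_JF$ over a box of volume at most $b^{|J|}$. Thus $e_k\le k!\,(n_{\max}^2b^2)^k\sum_{|J|=k}m_J(F)^2$. $\square$

For a linear form, Lemma S1 gives
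$$\Big\|\sum_v\ell_v\xi_v\Big\|_{2p}\le Cb\|\ell\|_2.\tag{S5}$$

### S1.3 Local sums

**Lemma S2.** *Let $L=\sum_v\lambda_v\xi_v$ and $L'=\sum_v\ell_v\xi_v$ have real coefficients, with $\max_v|\lambda_v|\le\tau$.*

*(a) If $\lambda$ vanishes on $N_j(u)$, where $j\ge-1$, then $|\mathbb E\xi_uL|+|\mathbb E\xi_ue^{iL}|\le C\tau b^2\varepsilon_j$.*

*(b) $|\mathbb E\xi_u(e^{iL}-1-iL)|\le C\tau b^3\|\lambda\|_2$.*

*(c) $|\mathbb E\xi_uL'e^{iL}|\le Cb^2\sum_{k\ge0}4^{-ak}\|\ell\mathbf 1_{N_k(u)}\|_2+C\tau b^3\|\ell\|_2$.*

*Proof.* Let $L_k$ and $L'_k$ be the forms with the terms in $N_k(u)$ deleted. By (S5), $\|L_{k-1}-L_k\|_{2p}\le C\tau b2^k$. Apply (S2), with $G_k$ equal to the factor multiplying $\xi_u$ evaluated at $(L_k,L_k')$. In the three cases, $|G_{k-1}-G_k|$ is at most
$$|L_{k-1}-L_k|,\qquad |L_{k-1}-L_k|(|L_{k-1}|+|L_k|),\qquad |L'_{k-1}-L'_k|+|L'_k||L_{k-1}-L_k|,$$
respectively. Now use Hölder's inequality, (S5), and $\sum_{k>j}4^{-ak}2^k\le C\varepsilon_j$. $\square$

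**Lemma S3.** *There is $c_0\in(0,1]$ with the following property. Let $j\ge0$, $0<\tau\le c_0/\delta_j$ and $H\subseteq V$. For each $u$, let $L_u$ and $\tilde L_u$ be linear forms in $(\xi_v)_{v\in N_j(u)}$ with coefficients in $[-\tau,\tau]$. Suppose their coefficients of $\xi_v$ agree unless $u\in H$ or $v\in H$. Then $F=\sum_u\xi_u(e^{iL_u}-e^{i\tilde L_u})$ satisfies*
$$|\mathbb EF|\le C\tau b|H|^{1/2},\qquad \|F-\mathbb EF\|_{2p}\le C\delta_j\,\tau b|H|^{1/2}.$$

*Proof.* Write $L'_u=L_u-\tilde L_u=\sum_v\ell_{uv}\xi_v$. We integrate along the segment from $\tilde L_u$ to $L_u$. It then suffices to treat $F=\sum_uG_u$ with $G_u=\xi_uL_u'e^{iL_u}$, where $L_u$ is any form on $N_j(u)$ with coefficients in $[-\tau,\tau]$.

Put $D=4^j$ and $g=\tau^2|H|$. By symmetry of the neighborhoods,
$$\sum_u\|\ell_u\mathbf 1_{N_k(u)}\|_2^2\le8g4^k,\qquad \sum_u\|\ell_u\|_2^2\le8gD.$$
Define
$$\mu_u=\sum_{k\ge0}4^{-ak}\|\ell_u\mathbf 1_{N_k(u)}\|_2+2^{-j}\|\ell_u\|_2.$$
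Minkowski's inequality and $a>1/2$ give $\sum_u\mu_u^2\le Cg$. Since $\tau b\le2^{-j}$, Lemma S2(c) yields $|\mathbb EF|\le Cb^2\sum_u\mu_u\le Cb\sqrt g$. This is the first bound.

For the second, let $|J|=k\ge1$. The derivative $\partial_JG_u$ vanishes unless $J\subseteq N_j(u)$, and
$$\partial_JG_u=\xi_u\,\partial_J(L_u'e^{iL_u})+\mathbf 1\{u\in J\}\,\partial_{J\setminus\{u\}}(L'_ue^{iL_u}).$$
Freeze the coordinates in $J$ at a point of $[-b,b]^J$. Then $\partial_J(L_u'e^{iL_u})$ takes the form $(\beta_1L'+\beta_2)e^{iL}$, where $L',L$ are $L_u',L_u$ with the terms in $J$ deleted, and
$$|\beta_1|\le\tau^k,\qquad|\beta_2|\le2\tau^{k-1}\sum_{v\in J}|\ell_{uv}|.$$
If $u\notin J$, parts (a) and (c) of Lemma S2 give
$$m_J(G_u)\le C\tau^kb^2\Big(\mu_u+\sum_{v\in J}|\ell_{uv}|\Big).$$
If $u\in J$, take absolute values in both terms of $\partial_JG_u$. Using (S5) and $\tau b\le1$, we get
$$m_J(G_u)\le C\tau^{k-1}b\|\ell_u\|_2+C\tau^{k-2}\sum_{v\in J\setminus\{u\}}|\ell_{uv}|.$$

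At most $D$ indices $u$ have $J\subseteq N_j(u)$, so
$$m_J(F)^2\le2D\sum_{u\notin J}m_J(G_u)^2+2k\sum_{u\in J}m_J(G_u)^2.$$
Summing over $J$ with weight $k!$ amounts to summing over ordered $k$-tuples. Therefore
$$\begin{aligned}k!\,b^{2k}\sum_{|J|=k}m_J(F)^2\le Ck^4b^{2k}\sum_u\Big\{&\tau^{2k}b^4\big(D^{k+1}\mu_u^2+D^k\|\ell_u\|_2^2\big)\\&+\big(\tau^{2k-2}b^2D^{k-1}+\mathbf 1\{k\ge2\}\tau^{2k-4}D^{k-2}\big)\|\ell_u\|_2^2\Big\}.\end{aligned}$$
Since $b^2D=\delta_j^2$, the right side is at most $Ck^4(\tau\delta_j)^{2\max(k-2,0)}\delta_j^2b^2g$. Choose $c_0$ with $K_{2p}c_0^2\le1/2$ and apply Lemma S1. $\square$

### S1.4 The contribution of one scale

For $A\subseteq V$ and $t\ge0$, let
$$M_j^A(t)=\sum_{l\in A}\xi_l\big(1-e^{-itW_{A\cap N_j(l)}}\big).$$
We have the identity
$$W_Ae^{itW_A}=M_j^A(t)e^{itW_A}+\sum_{l\in A}\xi_le^{itW_{A\setminus N_j(l)}}.\tag{S6}$$
Define
$$v_j=\sum_u\mathbb E\xi_uW_{V\setminus N_j(u)},\qquad R_j(t)=\sum_u\mathbb E\xi_ue^{itW_{V\setminus N_j(u)}},\qquad Q_j(t)=R_j(t)-itv_je^{-t^2/2}.$$
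Here $v_j$ is the share of the variance due to dependence beyond scale $j$. The function $Q_j$ is what remains of that dependence after its effect on the variance is removed.

Put $z_j(t)=i\,\mathbb EM_j^V(t)$. Lemma S2(a,b) and $\mathbb EW^2=1$ give
$$|v_j|\le C\varepsilon_j,\qquad|R_j(t)|\le Ct\varepsilon_j,\qquad z_j(t)=-t+tv_j+O(t^2\delta_j).\tag{S7}$$
Choose a constant $j_0\ge1$ and decrease $c_0$ so that $\operatorname{Re}z_j(t)\le-t/2$ whenever $j\ge j_0$ and $t\delta_j\le c_0$.

If $\psi(0)=0$ and $\psi'=z\psi+f$ with $\operatorname{Re}z(t)\le-t/2$, variation of constants gives
$$|\psi(\tau)|\le\mathcal Kf(\tau):=\int_0^\tau|f(t)|e^{(t^2-\tau^2)/4}\,dt.\tag{S8}$$
Direct integration shows that $\mathcal K1(\tau)\le C/(1+\tau)$ and $\mathcal K(te^{-t^2/8})(\tau)\le4e^{-\tau^2/8}$.

**Lemma S4.** *If $j\ge j_0$ and $0<\tau\le c_0/\delta_j$, then*
$$|Q_{j-1}(\tau)-Q_j(\tau)|\le C_0\tau\big\{\varepsilon_j\delta_j+\varepsilon_j^2e^{-\tau^2/8}+(\varepsilon_j+\tau\delta_j)\,\mathcal KQ_j(\tau)\big\}.$$

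*Proof.* Drop the index $j$ from $\varepsilon_j,\delta_j,N_j,M_j$. Put $V_u=V\setminus N(u)$ and $H_u=N(u)\setminus N_{j-1}(u)$. With $\tau$ fixed, define for $0\le t\le\tau$
$$\Lambda(t)=\sum_u\mathbb E\,\xi_u(e^{i\tau W_{H_u}}-1)e^{itW_{V_u}}.$$
Then $\Lambda(\tau)=R_{j-1}(\tau)-R_j(\tau)$. By (S1) and (S5),
$$|\Lambda(0)|\le C\tau\varepsilon,\qquad\Lambda(0)=i\tau(v_{j-1}-v_j)+O(\tau^2\varepsilon\delta).\tag{S9}$$

Differentiate $\Lambda$ and apply (S6) with $A=V_u$. In the resulting double sum over $u$ and $l\in V_u$, substitute
$$e^{i\tau W_{H_u}}-1=e^{i\tau W_{H_u}}\big(1-e^{-i\tau W_{H_u\cap N(l)}}\big)+\big(e^{i\tau W_{H_u\cap V_l}}-1\big).$$
Since $l\in V_u$ if and only if $u\in V_l$, we obtain $\Lambda'(t)=i(E_1+E_2+E_3)$, where
$$\begin{aligned}E_1&=\sum_u\mathbb E\,\xi_u(e^{i\tau W_{H_u}}-1)e^{itW_{V_u}}M^{V_u}(t),\\
E_2&=\sum_u\mathbb E\,\xi_ue^{i\tau W_{H_u}+itW_{V_u}}F_u,&F_u&=\sum_{l\in V_u}\xi_l\big(1-e^{-i\tau W_{H_u\cap N(l)}}\big)e^{-itW_{V_u\cap N(l)}},\\
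E_3&=\sum_l\mathbb E\,\xi_l\,\Gamma^{V_l}e^{itW_{V_l}},&\Gamma^A&=\sum_{u\in A}\xi_u\big(e^{i\tau W_{H_u\cap A}}-1\big)e^{-itW_{N(u)\cap A}}.\end{aligned}$$
Each of $M^A$, $F_u$ and $\Gamma^A$ has the form in Lemma S3, with both linear forms taken to be zero for indices absent from the sum. For $A'\subseteq A$, the differences $M^A-M^{A'}$ and $\Gamma^A-\Gamma^{A'}$ are sums of at most two such expressions with $H=A\setminus A'$.

**Step 1: The term $E_1$.** Apply Lemma S3 to $M^{V_u}$ with $H=V$, and to $M^V-M^{V_u}$ with $H=N(u)$. This gives $\|M^{V_u}-\mathbb EM^V\|_{2p}\le C\tau\delta$. Also $\|e^{i\tau W_{H_u}}-1\|_{2p}\le C\tau\delta$. The factor multiplying $\xi_u$ avoids $N_{j-1}(u)$, so (S1) gives
$$iE_1=z_j(t)\Lambda(t)+O(\tau^2\varepsilon\delta).$$

**Step 2: The term $E_2$.** Lemma S3 with $H=H_u$ gives $|\mathbb EF_u|\le C\tau\delta$ and $\|F_u-\mathbb EF_u\|_p\le C\tau\delta^2$. The variable $F_u$ avoids $N_{j-1}(u)$. Use (S1) for its centered part and Lemma S2(a) for its mean. Then
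$$|E_2|\le C\tau\varepsilon\delta+C\tau^2\varepsilon\delta.$$

**Step 3: The term $E_3$.** Put $\bar\Gamma^A=\Gamma^A-\mathbb E\Gamma^A$. For $A'\subseteq A$, Lemma S3 and (S5) give
$$\begin{aligned}\big\|\bar\Gamma^Ae^{itW_A}-\bar\Gamma^{A'}e^{itW_{A'}}\big\|_p&\le\|\bar\Gamma^A-\bar\Gamma^{A'}\|_p+t\|\bar\Gamma^{A'}\|_{2p}\|W_{A\setminus A'}\|_{2p}\\&\le C\tau(1+\tau)\delta b|A\setminus A'|^{1/2}.\end{aligned}$$
Applying (S2) along the sets $V\setminus N_k(l)$, $k\ge j$, we find
$$|\mathbb E\xi_l\bar\Gamma^{V_l}e^{itW_{V_l}}|\le C\tau(1+\tau)b^2\varepsilon\delta.$$
For the means, Lemma S3 gives $\mathbb E\Gamma^{V_l}=\mathbb E\Gamma^V+O(\tau\delta)$, and Lemma S2(a) gives $|\mathbb E\xi_le^{itW_{V_l}}|\le C\tau b^2\varepsilon$. Hence
$$E_3=(\mathbb E\Gamma^V)R_j(t)+O\{\tau(1+\tau)\varepsilon\delta\}.$$
By Lemma S2(b), $\mathbb E\Gamma^V=i\tau(v_{j-1}-v_j)+O(\tau^2\delta)$. Thus $|\mathbb E\Gamma^V|\le C\tau(\varepsilon+\tau\delta)$.

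**Step 4: Integration.** Let $\psi(t)=\Lambda(t)-\Lambda(0)e^{-t^2/2}$. Steps 1–3 show that $\psi'=z_j\psi+f$, where
$$f=(z_j+t)\Lambda(0)e^{-t^2/2}+i(\mathbb E\Gamma^V)\big(Q_j+itv_je^{-t^2/2}\big)+O\{\tau(1+\tau)\varepsilon\delta\}.$$
By (S7) and (S9),
$$|f(t)|\le C\tau\big\{(1+\tau)\varepsilon\delta+\varepsilon^2te^{-t^2/8}+(\varepsilon+\tau\delta)|Q_j(t)|\big\}.$$
Now apply (S8). The lemma follows because, by (S9), $Q_{j-1}(\tau)-Q_j(\tau)=\psi(\tau)+O(\tau^2e^{-\tau^2/2}\varepsilon\delta)$. $\square$

Lemma S4 covers scales with $\tau\delta_j\le c_0$. The remaining scales are controlled on average over the frequency.

**Lemma S5.** *If $j\ge0$ and $\delta_j\le1$, then*
$$\int_0^{1/\delta_j}|R_j(t)|\,dt\le C\varepsilon_j\delta_j^{-2}(\delta_j+\mathcal D)^{1/p}.$$

*Proof.* Write $\delta=\delta_j$, $N=N_j$, $D=4^j$ and $X_u=W-W_{N(u)}$. We first show that every interval $I$ of length $\delta$ satisfies
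$$S^{-1}\sum_u\Pr(X_u\in I)\le C(\delta+\mathcal D).\tag{S10}$$
For $F=\sum_uW_{N(u)}^2$ we have $m_{\{v\}}(F)\le2Db$ and $m_{\{v,l\}}(F)=2|N(v)\cap N(l)|$, and all higher derivatives vanish. Since $\sum_{v,l}|N(v)\cap N(l)|^2\le SD^3$, Lemma S1 gives $\operatorname{Var}F\le Cb^4SD^3$. Also $\mathbb EF\le CS\delta^2$ by (S5). By Chebyshev's inequality, $F\le CS\delta^2$ outside an event of probability at most $C\delta^2$.

Fix $x\in I$. If $|W-x|>2\delta$ and $X_u\in I$, then $|W_{N(u)}|\ge|W-x|/2$. So when $F\le CS\delta^2$, the fraction of indices $u$ with $X_u\in I$ is at most $C\min\{1,\delta^2/(W-x)^2\}$. The function $y\mapsto\min\{1,\delta^2/(y-x)^2\}$ has integral $4\delta$ and total variation $2$. Its mean at $W$ is therefore at most $4\delta+2\mathcal D$. This proves (S10).

Choose a measurable $\chi$ with $|\chi|=1$ and $\chi R_j=|R_j|$, and let $g(x)=\int_0^{1/\delta}\chi(t)e^{itx}dt$. Then $|g|\le1/\delta$. By Plancherel's theorem, $\int|g|^2=2\pi/\delta$ and $\int|g'|^2\le2\pi/\delta^3$. Partition the line into intervals $I$ of length $\delta$. As in Gallagher (1967),
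$$\sum_I\sup_I|g|^2\le\delta^{-1}\int|g|^2+2\int|gg'|\le6\pi\delta^{-2}.$$
With (S10) and $p\ge2$, this gives $S^{-1}\sum_u\mathbb E|g(X_u)|^p\le C\delta^{-p}(\delta+\mathcal D)$. Finally $\int_0^{1/\delta}|R_j|=\sum_u\mathbb E\xi_ug(X_u)$. The claim follows from (S1) and Hölder's inequality for the sum over $u$. $\square$

### S1.5 Proof of Theorem 1

We may assume that $S$ is large. Increase $j_0$ and decrease $c_0$, which leaves Lemma S4 valid with the same $C_0$, so that
$$C_0\sum_{k>j_0:\ \tau\delta_k\le c_0}(\varepsilon_k+\tau\delta_k)\le\tfrac18\qquad\text{for all }\tau>0.$$
Let $h=b^{(2a-1)/\nu}$, and let $m$ be the largest integer with $\delta_m\le h$. Since $0<(2a-1)/\nu<1$, for large $S$ we have $m\ge j_0$ and $t_*:=c_0/\delta_m\ge1$. Moreover,
$$\varepsilon_m^2\le\varepsilon_m^q\le Ch,\qquad h+b^{2a-1}+b\log^2(1/b)\le Cr_S.\tag{S11}$$
For $0<t\le t_*$, let $j^*(t)$ be the largest $j$ with $\delta_j\max(t,1)\le c_0$. This function is nonincreasing and is at least $m$.

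Put $\omega(t)=\min(t^{-1/2},t^{-2})$ and $\|f\|_\omega=\int_0^{t_*}|f|\,\omega$. Fubini's theorem gives
$$\|\tau\,\mathcal Kf(\tau)\|_\omega\le2\|f\|_\omega,\qquad\int_0^{t_*}\mathcal Kf(\tau)\frac{d\tau}\tau\le C\|f\|_\omega.\tag{S12}$$
The first bound uses that $\omega$ is decreasing. The second uses $\int_t^\infty\tau^{-1}e^{(t^2-\tau^2)/4}d\tau\le C\omega(t)$.

**Step 1: Summing the scales.** Let
$$G(\tau)=|Q_{j^*(\tau)}(\tau)|+C_0\tau\sum_{k=0}^{j^*(\tau)}\varepsilon_k\delta_k.$$
For $j_0\le j\le j^*(\tau)$, summing Lemma S4 over the indices $j+1,\dots,j^*(\tau)$ gives
$$|Q_j(\tau)|\le G(\tau)+C_1\varepsilon_j^2\tau e^{-\tau^2/8}+\frac\tau8\max_{j\le k\le j^*(\tau)}\mathcal KQ_k(\tau).\tag{S13}$$
Define the bounded function
$$\mathcal E(t)=\max_{j_0\le j\le j^*(t)}\big(|Q_j(t)|-2C_1\varepsilon_j^2te^{-t^2/8}\big)_+.$$
If $t\le\tau$ and $j\le k\le j^*(\tau)$, then $|Q_k(t)|\le\mathcal E(t)+2C_1\varepsilon_j^2te^{-t^2/8}$. The last term of (S13) is therefore at most $\frac\tau8\mathcal K\mathcal E(\tau)+C_1\varepsilon_j^2\tau e^{-\tau^2/8}$. Hence $\mathcal E(\tau)\le G(\tau)+\frac\tau8\mathcal K\mathcal E(\tau)$, and (S12) gives
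$$\|\mathcal E\|_\omega\le\tfrac43\|G\|_\omega.$$

**Step 2: Bounding $G$.** The second term of $G$ has norm at most
$$C\sum_{k\ge0:\ \delta_k\le c_0}\varepsilon_k\delta_k\log(e/\delta_k)=Cb^{2a-1}\sum_{k\ge0:\ \delta_k\le c_0}\delta_k^{2-2a}\log(e/\delta_k).$$
This is $O(b^{2a-1})$ if $a<1$ and $O(b\log^2(1/b))$ if $a\ge1$.

For the first term, note that $\varepsilon_{j^*(\tau)}\le C\{b\max(\tau,1)\}^{2a-1}$. By (S7), the range $\tau\le1$ and the Gaussian part of $Q_{j^*(\tau)}$ together contribute $O(b^{2a-1})$. Where $\tau\ge1$ and $j^*(\tau)=k$, we have $\tau\le1/\delta_k$ and $\omega(\tau)\le C\delta_k^2$. Lemma S5 and (S11) give
$$\|G\|_\omega\le Cr_S+C\sum_{k\ge m:\ \delta_k\le c_0}\varepsilon_k\big(\delta_k^{1/p}+\mathcal D^{1/p}\big).$$
Now $\varepsilon_k\delta_k^{1/p}=b^{2a-1}\delta_k^{1-\nu}$. The sum of these terms over $h/2<\delta_k\le c_0$ is $O(r_S)$ in each of the three cases defining $r_S$. Thus
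$$\|\mathcal E\|_\omega\le Cr_S+C\varepsilon_m\mathcal D^{1/p}.\tag{S14}$$

**Step 3: The characteristic function.** Let $\varphi(t)=\mathbb Ee^{itW}$ and $\psi(t)=\varphi(t)-e^{-t^2/2}$. For $t\le t_*$ and any $j_0\le j\le m$, identity (S6) and Lemma S3 give $\varphi'=z_j\varphi+iR_j+O(t\delta_j)$. By (S7), the terms involving $v_j$ cancel when the Gaussian is subtracted, and
$$\psi'(t)=z_j(t)\psi(t)+iQ_j(t)+O(t\delta_j).$$
We use this at each $t$ with $j=\max(j_0,m-\lfloor t\rfloor)$. For this choice,
$$\delta_j\le Cb+C2^{-t}h,\qquad|Q_j(t)|\le\mathcal E(t)+C\varepsilon_m^24^{(2a-1)t}\,te^{-t^2/8}.$$
By (S8) and (S12),
$$\int_0^{t_*}|\psi(t)|\frac{dt}t\le C\big\{\|\mathcal E\|_\omega+\varepsilon_m^2+h+b\log(1/b)\big\}.$$

**Step 4: Smoothing.** Esseen's inequality states that $\mathcal D\le C\int_0^{t_*}|\psi(t)|\,dt/t+C/t_*$. With (S11) and (S14), it gives
$$\mathcal D\le Cr_S+C\varepsilon_m\mathcal D^{1/p}.$$
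By Young's inequality the last term is at most $\mathcal D/2+C\varepsilon_m^q$. Since $\varepsilon_m^q\le Cr_S$, the theorem follows. $\square$

### S1.6 Proofs of Corollaries 1 and 2

Let $\hat U$ be the centered conditional expectation in the definition of $\theta_q(d)$. From $\mathbb E\hat U^2=\operatorname{Cov}(U_s,\hat U)$ we get $\theta_2(d)\le C\rho(d)$. Corollary 1(i) is therefore Theorem 1 with $q=2$.

Similarly, $\mathbb E|\hat U|=\operatorname{Cov}(U_s,\operatorname{sign}\hat U)\le4\|U_s\|_\infty\alpha(d)$. Boundedness gives $\theta_q\le C\theta_1^{1/q}$. Under either hypothesis of Corollary 1(ii), Condition 2 thus holds for each $q>1$ with exponent $a/q$. As $q\downarrow1$, the exponent given by Theorem 1 tends to $(2a-1)/(4a)$.

For Corollary 2, let $v=\sum_u\mathbb E\xi_uW_{V\setminus\mathcal I_\kappa(u)}$. The covariance bounds give $\mathbb V_M\ge(1-v)\sigma_T^2$. Let $j\ge-1$ be the largest integer with $4^j<\Delta(\kappa+1)$. Then $N_j(u)\subseteq\mathcal I_\kappa(u)$, so Lemma S2(a) gives $|v|\le C\Delta(\kappa+1)^{1/2-a}$. The rejection probability is at most
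$$\Pr\big\{|W|>z_{1-\alpha_0/2}(1-|v|)_+^{1/2}\big\}\le\alpha_0+2\mathcal D+C|v|.\qquad\square$$

## S2 Proof of Theorem 2

Constants in this section depend only on $a$ and $q$, and $S$ is large.

**Step 1: The network.** For each prime $r\equiv1\pmod{20}$, Lubotzky, Phillips and Sarnak (1988) construct a connected $6$-regular graph on $S=r(r^2-1)/2$ vertices whose eigenvalues other than $6$ lie in $[-2\sqrt5,2\sqrt5]$. This number $S$ is even. Take two disjoint copies of the graph, and let pair $s$ consist of the two copies of vertex $s$, with distinct outcomes. Then $h_{s,l}$ is the graph distance, and $\Delta(d+1)\le\min(S,8\cdot5^d)$.

We use the standard Chebyshev polynomial argument. Let $P(x)$ be the Chebyshev polynomial of degree $d$ evaluated at $x/(2\sqrt5)$. It satisfies $P(6)\ge5^{d/2}/2$, and $|P|\le1$ at the other eigenvalues. If $A,B$ are $d$-separated, then $\mathbf 1_A^\top P(\mathbf A)\mathbf 1_B=0$, where $\mathbf A$ is the adjacency matrix of one copy. Separating the constant eigenvector gives
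$$5^d|A||B|\le4(S-|A|)(S-|B|).\tag{S15}$$

**Step 2: The assignment law.** Put $x_s=2U_s-1$ and $X=\sum_sx_s$. The signs $x_s$ determine the assignment. Let $\mathbb E_0$ refer to independent fair signs. Fix a smooth probability density $k$ supported in $[1,2]$. For $j\ge0$ define
$$L_j=2^{-j}\sqrt S,\qquad\eta_j=S^{-(a-1/2)}2^{j\nu},\qquad g_j(x)=\int k(y)\sin(yx/L_j)\,dy.$$
Let $j_2$ be the largest $j$ with $\eta_j\le1$. Then $L_j\ge S^{1/(2q\nu)}\ge4$ for $j\le j_2$. With constants $j_1\ge1$ and $c_1>0$ to be chosen, put
$$g=c_1\Big(\sum_{j=j_1}^{j_2}\eta_jg_j-\beta\eta_0g_0\Big),$$
where $\beta$ is determined by $\mathbb E_0Xg(X)=0$.

The identity $\mathbb E_0X\sin(tX)=S\cos^{S-1}t\,\sin t$ shows that
$$\mathbb E_0Xg_0(X)\ge c\sqrt S,\qquad 0\le\mathbb E_0Xg_j(X)\le2^{j+1}e^{-4^j/4}\sqrt S.$$
Hence
$$0\le\beta\le C\sum_{j\ge j_1}2^{j(\nu+1)}e^{-4^j/4}.\tag{S16}$$
The $\eta_j$ form a geometric sequence bounded by one, so we can fix $c_1$ with $|g|\le1/2$. Give the signs the density $1+g(X)$ with respect to the uniform law.

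Since $g$ is odd, this is a probability density, and $\mathbb Ex_sx_l=0$ for $s\ne l$. Exchangeability and the choice of $\beta$ give $\mathbb Ex_s=0$. This proves (i). It also shows that $T-\mu_T=X/6$ and $\sigma_T^2=S/36$, which is Condition 3.

The density lies in $[1/2,3/2]$. For functions $F_1,F_2$ of disjoint sets of signs, it follows that
$$\operatorname{Var}(F_1\pm F_2)\ge\tfrac12(\operatorname{Var}_0F_1+\operatorname{Var}_0F_2)\ge\tfrac13(\operatorname{Var}F_1+\operatorname{Var}F_2).$$
Thus $\rho(0)\le2/3$, and Condition 1 holds with $d_0=0$.

**Step 3: Distance from the normal law.** For every even integer $x$,
$$\operatorname{sign}x=\frac2\pi\int_0^{\pi/2}\sin(t'x)\cot t'\,dt'.$$
For $t,t'\in[0,\pi/2]$ we also have
$$\mathbb E_0\sin(tX)\sin(t'X)=\tfrac12\{\cos^S(t-t')-\cos^S(t+t')\}\ge0.$$
If $2/\sqrt S\le t\le1/2$ and $t\le t'\le t+1/\sqrt S$, the last expression is at least $(1/2-e^{-8})/2$. Hence $\mathbb E_0[\operatorname{sign}(X)\sin(tX)]\ge c/(t\sqrt S)$ for such $t$. It follows that $\mathbb E_0[\operatorname{sign}(X)g_j(X)]\ge c_22^{-j}$ for $1\le j\le j_2$.

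By (S16) we can fix $j_1$ so that $\beta\le c_22^{j_1(\nu-1)}/2$. Then
$$2\mathcal D\ge\mathbb E\operatorname{sign}X=\mathbb E_0[\operatorname{sign}(X)g(X)]\ge\frac{c_1c_2}2\,S^{-(a-1/2)}\sum_{j=j_1}^{j_2}2^{j(\nu-1)}.$$
Since $2^{j_2}\asymp S^{(a-1/2)/\nu}$, the right side is at least $cr_S$ in all three cases. This proves (iii).

**Step 4: Decay of dependence.** Let $f_A$ be the density of $(x_s)_{s\in A}$ with respect to the uniform law. Norms in this step refer to that law. We show that nonempty $d$-separated sets satisfy
$$\|f_{A\cup B}-f_Af_B\|_q\le C\min(S,5^d)^{-a}.\tag{S17}$$
This is trivial for $d\le2$. Assume $d\ge3$ and $|A|\le|B|$. Put $N=S-|A|-|B|$ and $X_A=\sum_{s\in A}x_s$, and let $X'_A,X'_B$ be independent copies of $X_A,X_B$.

We have $f_{A\cup B}=1+G(X_A+X_B)$, where $G$ is obtained from $g$ by replacing each $g_j$ with
$$G_j(x)=\int k(y)\cos^N(y/L_j)\sin(yx/L_j)\,dy.$$
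On $[1,2]$, the function $\cos^N(y/L_j)$ and its first two derivatives in $y$ are $O(e^{-N/(4L_j^2)})$. Bounding the integrals directly, and also after two integrations by parts, gives
$$|G_j'(x)|\le\frac{Ce^{-N/(4L_j^2)}}{L_j(1+|x|/L_j)^2},\qquad|G_j''(x)|\le\frac{Ce^{-N/(4L_j^2)}}{L_j^2}.\tag{S18}$$

*Case $|B|\ge S/4$.* By (S15), $5^d|A|\le16(|A|+N)$, and so $N\ge5^d|A|/32$. The atoms of $X_B$ have mass at most $C/\sqrt S$. Moreover $\eta_jL_j^{-1}(L_j/\sqrt S)^{1/q}=L_j^{-2a}$. So (S18) gives, for every $x$,
$$\|G'(x+X_B)\|_q\le C\sum_jL_j^{-2a}e^{-N/(4L_j^2)}\le CN^{-a}.$$
By Jensen's and Minkowski's inequalities,
$$\|f_{A\cup B}-f_B\|_q\le\|G(X_A+X_B)-G(X_A'+X_B)\|_q\le C|A|^{1/2}N^{-a}\le C5^{-ad}.$$
The same bound holds for $f_A-1$, which is a conditional expectation of $f_{A\cup B}-f_B$. Since $f_B\le3/2$, (S17) follows.

*Case $|B|<S/4$.* Now $N>S/2$. Summing (S18) over $j$ gives $\|G'\|_\infty\le CS^{-a}$ and $\|G''\|_\infty\le CS^{-a-1/2}$. Write
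$$f_{A\cup B}-f_Af_B=(f_{A\cup B}-f_A-f_B+1)-(f_A-1)(f_B-1).$$
The first bracket is the average over $X_A',X_B'$ of
$$G(X_A+X_B)-G(X_A+X'_B)-G(X_A'+X_B)+G(X'_A+X'_B).$$
Its $L^2$ norm is therefore at most $2\|G''\|_\infty(|A||B|)^{1/2}$. The product has $L^2$ norm at most $2\|G'\|_\infty^2(|A||B|)^{1/2}$, because its factors are independent. By (S15), the total is at most $CS^{-(a-1/2)}5^{-d/2}\le C\min(S,5^d)^{-a}$. This completes the proof of (S17).

**Step 5: The mixing coefficients.** The right side of (S17) is at most $C\Delta(d+1)^{-a}$. For functions $F_1,F_2$ of the signs in $A$ and $B$ respectively,
$$\operatorname{Cov}(F_1,F_2)=\mathbb E_0\big[F_1F_2(f_{A\cup B}-f_Af_B)\big].$$
This gives the bound on $\alpha(d)$. When $q=2$, the Cauchy–Schwarz inequality and the lower bound $1/2$ on the densities give the bound on $\rho(d)$.

Finally take $A=\{s\}$ and $B=V\setminus\mathcal I_d(s)$. Then $f_A=1$, and
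$$\mathbb E[x_s\mid x_B]=f_B^{-1}\,\mathbb E_0\big[x_s(f_{A\cup B}-f_Af_B)\mid x_B\big].$$
So (S17) also gives Condition 2. This proves (ii). $\square$
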